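# Local Polynomial Pilot Estimators: Kernels That Never Create a Change Point

Claude

*Autonomous unpublished manuscript*

## Abstract

Local polynomial regression of degree $\ell$ estimates the $\ell$th derivative of an unknown function from the leading coefficient of the local fit. The sign changes of this estimate are studied for finite samples and arbitrary measurement locations. For the Gaussian kernel, their number on the line is shown to be nonincreasing in the bandwidth. In fact, the estimate at a larger bandwidth is a monotone reparametrization of the estimate at a smaller one. This holds for least squares and for every smooth, strictly convex loss, including local logistic and Poisson likelihood. The kernels for which the least squares estimate never has more change points than the data are then classified. For each $\ell\ge1$, they are the Gaussian and the one-sided kernels $s_+^ne^{-s}$, and no others. Finally, a reflected version of the Gaussian fit is given. Its count on a finite interval is monotone in the bandwidth and consistently estimates the true number of change points.

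## 1. Introduction

A smoother that is used to count wiggles should not manufacture them. Suppose that $y_i=f(t_i)+\epsilon_i$ is observed at $t_1<\dots<t_N$, with errors of mean zero. The *$\ell$-change points* of $f$ are the sign changes of $f^{(\ell)}$. They are turning points for $\ell=1$ and inflection points for $\ell=2$. We write $S(g)$ for the number of sign changes of a function or vector $g$, with zeros discarded. The data themselves have $S(d)$ change points, where

$$d_i=\ell!\;y[t_i,\dots,t_{i+\ell}],\qquad i=1,\dots,N-\ell, \tag{1.1}$$

are the scaled divided differences.

Riedel [20] counts the change points of a strongly smoothed pilot estimate and uses them to constrain a second fit. His pilot is a convolution smoother, and his guarantees are asymptotic and need a small design discrepancy. In [20, Sec. 5], he considers local polynomial regression (LPR) for the second fit and sets it aside, because the local quadratic coefficient is not the second derivative of the fitted curve. We ask whether that coefficient, taken on its own, has a geometry worth trusting. *Can the leading coefficient of a local fit have more change points than the data? Can further smoothing add to them?*

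For convolutions, the answers are classical. Schoenberg [21] showed that the kernels which never increase $S$ are the Pólya frequency functions. Silverman [22] deduced that the number of modes of a Gaussian kernel density estimate is monotone in the bandwidth. The special role of the Gaussian is examined in [1, 8].

Chaudhuri and Marron [6] carried this monotonicity over to regression estimates of convolution type, and cautioned that it can fail for local polynomial smoothers. Yet local polynomials are the smoothers used in SiZer [5, 13] and in the critical bandwidth test of [3], because they adapt to irregular designs [7]. The closest design-free result that we know concerns local constant fits, which preserve monotone data exactly when the kernel is log-concave [17, 18].

In Section 2, we show that Silverman's theorem holds for the leading coefficient of Gaussian LPR, for every degree and every design. It holds even when the fit is a nonlinear function of the data.

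In Section 3, we find all kernels for which LPR never creates a change point. Schoenberg's infinite-dimensional family shrinks to the Gaussian and the gamma densities of integer shape.

In Section 4, we construct a pilot estimator with a monotone count on $[0,1]$ and prove its consistency. Section 5 lists questions that remain open.

## 2. Change Points under Increasing Bandwidth

Let $\mathcal P_\ell$ denote the polynomials of degree at most $\ell$, and let $N\ge\ell+1$. Given weights $w_i>0$, a kernel $\kappa$ and a bandwidth $h$, define

$$P_{t,h}=\arg\min_{P\in\mathcal P_\ell}\sum_{i=1}^N w_i\,\kappa\Big(\frac{t-t_i}{h}\Big)\rho_i\big(P(t_i)\big),\qquad a_\ell(t,h)=P_{t,h}^{(\ell)} . \tag{2.1}$$

The $\ell$th derivative of $P_{t,h}$ is a constant, and it is the usual estimate of $f^{(\ell)}(t)$. Note that $a_\ell$ always comes from a fit of degree $\ell$. Least squares corresponds to $\rho_i(z)=(z-y_i)^2/2$. In that case $a_0$ is the Nadaraya–Watson estimate and $a_1$ is the local linear slope.

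**Assumption A.** *Each $\rho_i$ is twice continuously differentiable and bounded below, with $\rho_i''>0$. Moreover, $\sum_i\rho_i(P(t_i))\to\infty$ as $P\to\infty$ in $\mathcal P_\ell$.*

Besides least squares, Assumption A covers smooth robust losses such as $\log\cosh(z-y_i)$. It covers logistic and Poisson regression whenever the global maximum likelihood fit of degree $\ell$ exists.

**Definition.** *For maps $g,g_0$ of $[-\infty,\infty]$ into itself, we write $g\preceq g_0$ if $g=g_0\circ\tau$ for some nondecreasing map $\tau$.*

If $g\preceq g_0$, every finite sequence of values of $g$ is also taken by $g_0$, in the same order.

**Theorem 2.1 (Monotonicity in the bandwidth).** *Let Assumption A hold, let $\ell\ge0$, and let $\kappa(s)=e^{-s^2/2}$. Then $a_\ell(\cdot,h)$ has limits, possibly infinite, at $\pm\infty$, and*

$$a_\ell(\cdot,h')\preceq a_\ell(\cdot,h)\qquad\text{whenever } h'>h .$$

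*In particular, $S(a_\ell(\cdot,h)-c)$, counted on $\mathbb R$, is nonincreasing in $h$ for every level $c$. So are the number of turning points and the total variation of $a_\ell(\cdot,h)$.*

For a positive vector $v$ and $\theta\in\mathbb R$, put $\omega_i=v_ie^{\theta t_i}$. Let $P_\theta$ minimize $\sum_i\omega_i\rho_i(P(t_i))$ over $\mathcal P_\ell$, and set $g_v(\theta)=P_\theta^{(\ell)}$. The minimizer is characterized by

$$\sum_i\omega_i\,\rho_i'(P_\theta(t_i))\,q(t_i)=0\qquad\text{for all }q\in\mathcal P_\ell . \tag{2.2}$$

By the implicit function theorem, it is continuously differentiable in $(v,\theta)$. Expanding the square in the Gaussian gives

$$a_\ell(t,h)=g_v(t/h^2),\qquad v_i=w_ie^{-t_i^2/2h^2}. \tag{2.3}$$

**Lemma 2.2.** *The limits $g_v(\pm\infty)$ exist in $[-\infty,\infty]$ and do not depend on $v$.*

*Proof.* By symmetry, consider $\theta\to+\infty$. Then $\omega_i/\omega_k\to0$ for $i<k$. Normalize so that $\inf\rho_i=0$, and let $J$ be the set of the last $\ell+1$ indices.

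Suppose first that each $\rho_i$ with $i\in J$ has a minimizer, and let $P^*\in\mathcal P_\ell$ interpolate these minimizers. Then

$$\sum_{i\in J}\omega_i\rho_i(P_\theta(t_i))\le\sum_{i\notin J}\omega_i\rho_i(P^*(t_i)).$$

Hence $\rho_i(P_\theta(t_i))\to0$ for $i\in J$, and $P_\theta\to P^*$.

Otherwise, $\rho_j'$ has no zero for some $j\in J$. We claim that $|g_v(\theta)|\to\infty$, uniformly for $v$ in compact sets of positive vectors. The lemma then follows, because for large $\theta$ the sign of $g_v(\theta)$ is constant as $v$ runs along any segment.

If the claim fails, there is a sequence of fits $P_n$, with $\theta_n\to\infty$, for which $P_n^{(\ell)}$ is bounded. Suppose that a subsequence of $P_n$ is bounded. Use (2.2) with the Lagrange polynomial which equals one at $t_j$ and vanishes at the other nodes of $J$. It gives $\rho_j'(P_n(t_j))\to0$, which is impossible. We may therefore assume that $\|P_n\|\to\infty$ and that $P_n/\|P_n\|\to Q\neq0$, with $\deg Q\le\ell-1$.

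Call $i$ *active* if $\rho_i(sQ(t_i))\to\infty$ as $s\to\infty$, and put $b_i=\rho_i'(P_n(t_i))Q(t_i)$. Since $\rho_i$ is convex and bounded below, $\liminf b_i>0$ for active $i$, while $b_i\le0$ and $b_i\to0$ for inactive $i$. By Assumption A there is a largest active index $k$.

Choose $\zeta>t_k$, with $\zeta<t_{k+1}$ if $k<N$. Taking $q(x)=Q(x)(\zeta-x)$ in (2.2) gives

$$\sum_i\omega_ib_i(\zeta-t_i)=0 .$$

For large $n$, the $k$th term exceeds a fixed positive multiple of $\omega_k$. The inactive terms with $i<k$ are $o(\omega_k)$, and all other terms are nonnegative. This is a contradiction. $\square$

**Lemma 2.3 (Division by a linear factor).** *Let $L\in\mathcal P_1$ be positive at every $t_i$, and put $u_i=v_i/L(t_i)$. Then $g_u\preceq g_v$.*

*Proof.* Let $P_\theta$ be the fit for $\omega_i=u_ie^{\theta t_i}$, and put $r_i=\omega_i\rho_i'(P_\theta(t_i))$. Let $\pi_\ell$ be the monic orthogonal polynomial of degree $\ell$ for the weights $\omega_i\rho_i''(P_\theta(t_i))$, and let $\nu_\ell>0$ be its squared norm. Differentiate (2.2) in $\theta$ and then set $q=\pi_\ell$. Since $r$ annihilates $\mathcal P_\ell$, we obtain

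$$\frac{\nu_\ell}{\ell!}\,g_u'(\theta)=-\sum_ir_i\,t_i^{\ell+1}. \tag{2.4}$$

At a critical point of $g_u$, the vector $r$ therefore annihilates $\mathcal P_{\ell+1}$. In particular, $\sum_ir_iL(t_i)q(t_i)=0$ for all $q\in\mathcal P_\ell$. These are the equations (2.2) for $v$. Thus *$g_u=g_v$ at every critical point of $g_u$*.

Let $Z$ be the closed set made up of these critical points and $\pm\infty$. By Lemma 2.2, $g_u=g_v$ on all of $Z$, and we set $\tau(\theta)=\theta$ there. On a complementary interval $(\alpha,\beta)$, the function $g_u$ is strictly monotone and has the same end values as $g_v$. There we set

$$\tau(\theta)=\min\{s\in[\alpha,\beta]:g_v(s)=g_u(\theta)\}.$$

By the intermediate value theorem, $\tau$ is well defined and increasing. $\square$

*Proof of Theorem 2.1.* Let $v$ and $v'$ be the vectors in (2.3) for $h$ and $h'$. With $\gamma=(h^{-2}-h'^{-2})/2>0$, we have $v_i'=v_ie^{\gamma t_i^2}$. Hence $v'$ is the limit of

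$$v_i^{(n)}=v_i\big(1-t_i\sqrt{\gamma/n}\big)^{-n}\big(1+t_i\sqrt{\gamma/n}\big)^{-n}.$$

For large $n$, applying Lemma 2.3 $2n$ times gives $g_{v^{(n)}}=g_v\circ\tau_n$ with $\tau_n$ nondecreasing. By Helly's selection theorem, a subsequence of $\tau_n$ converges pointwise to a nondecreasing $\tau$. Since $g_v$ is continuous on $[-\infty,\infty]$ and $g_{v^{(n)}}\to g_{v'}$ pointwise, we get $g_{v'}=g_v\circ\tau$. Now use (2.3). $\square$

Theorem 2.1 does not conflict with the warning in [6]. It makes no claim about the fitted curve $t\mapsto P_{t,h}(t)$ when $\ell\ge1$, nor about counts in a fixed window. We return to the second point in Section 4.

From now on, we use least squares. The right side of (2.4) is then the inner product of $y$ with $\pi_{\ell+1}$. For $N\ge\ell+2$, this gives

$$\partial_ta_\ell(t,h)=\frac{\nu_{\ell+1}}{(\ell+1)h^2\nu_\ell}\;a_{\ell+1}(t,h). \tag{2.5}$$

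Thus each leading coefficient is the derivative of the previous one, up to a positive factor that depends only on the design. Relations of this type for exponentially tilted weights are familiar from the Toda lattice [16].

Equation (2.5) identifies a curve whose convexity is governed by $a_2$, which answers the difficulty noted in [20]. Let $\mu(t)$ be the mean of the $t_i$ under the local weights. The mass recentred smoother (see [14]) is defined by $\hat f_h(\mu(t))=a_0(t,h)$.

**Corollary 2.4.** *Let $N\ge3$ and let the kernel be Gaussian. Then*

$$\hat f_h'(\mu(t))=a_1(t,h),\qquad \hat f_h''(\mu(t))=\frac{\nu_0\nu_2}{2\nu_1^2}\,a_2(t,h).$$

*The numbers of zero crossings, turning points and inflection points of $\hat f_h$ on $(t_1,t_N)$ are all nonincreasing in $h$.*

*Proof.* Applying (2.5) to $y_i=t_i$ gives $\mu'=\nu_1/(h^2\nu_0)>0$. So $\mu$ is an increasing diffeomorphism of $\mathbb R$ onto $(t_1,t_N)$. The formulas follow from (2.5) and the chain rule, and the last assertion from Theorem 2.1. $\square$

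## 3. Kernels with Geometric Fidelity

We now fix the bandwidth and vary the kernel. The benchmark is the following result for convolutions.

**Theorem 3.1 (Schoenberg [21]; see [9, Ch. IV]).** *Let $H$ be continuous and integrable, with $\int H>0$. Then $S(H*\varphi)\le S(\varphi)$ for all bounded continuous $\varphi$ if and only if $\int H(x)e^{zx}dx$ converges absolutely in a strip around the imaginary axis and equals $1/E(z)$, where*

$$E(z)=Ce^{-\gamma z^2+\beta z}\prod_k(1+\delta_kz)e^{-\delta_kz}.$$

*Here the parameters are real, $\gamma\ge0$ and $\sum\delta_k^2<\infty$. In this case, $H(t-x)$ is a totally positive kernel.*

Such $H$ are the Pólya frequency functions. They include the Gaussian, Laplace and logistic densities. Each of them gives $S(a_0)\le S(y)$ on every design, because the denominator of $a_0$ is positive. Almost none of them survives the step to local linear fitting.

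**Assumption B.** *The kernel is nonnegative, with $0<\int(1+s^{2\ell})\kappa(s)ds<\infty$. It is continuous except for finitely many jumps, at each of which it equals one of its one-sided limits.*

We count the sign changes of $a_\ell$ over those $t$ at which at least $\ell+1$ locations receive positive weight.

**Theorem 3.2 (Classification).** *Fix $\ell\ge1$ and $h>0$. Under Assumption B, the following are equivalent.*

1. *$S(a_\ell(\cdot,h))\le S(d)$ for all locations, weights and data.*
2. *$S(\mathbf E\,a_\ell(\cdot,h))\le S(f^{(\ell)})$ for all $f\in C^\ell(\mathbb R)$ and all locations, with $w_i\equiv1$.*
3. *$\kappa(s)=c\,\kappa_0(\alpha s+\beta)$ with $c>0$ and $\alpha\ne0$, where*

$$\kappa_0(s)=e^{-s^2/2}\qquad\text{or}\qquad\kappa_0(s)=s_+^{\,n}e^{-s},\quad n\in\{0,1,2,\dots\}.$$

For $n=0$, either one-sided value is allowed at the jump. The proof is in Appendix B.

The Gaussian is therefore the only symmetric kernel in the list. Every compactly supported kernel creates change points for some noiseless data, and so do the Laplace and logistic kernels. The case $n=0$ is exponentially discounted least squares.

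The degree of the fit cannot be raised. Suppose that $f^{(\ell)}(t)$ is estimated from a fit of degree $p>\ell$, with any kernel that is positive near zero. Take $p+1$ closely spaced locations and noiseless data with $f^{(\ell)}(x)=x-\zeta$. Choose $\zeta$ between $t_1$ and the mean of $t_1,\dots,t_{\ell+1}$. Then every $d_i$ is positive, but the fit reproduces $f$, so the estimate changes sign at $\zeta$.

SiZer [5] makes confidence statements about the smoothed function $\mathbf E\,a_\ell$. Theorem 3.2 converts them into statements about $f$ itself, with no condition on the bias.

**Corollary 3.3.** *Let $\kappa$ be one of the kernels in Theorem 3.2, and let $f$ have $K$ $\ell$-change points. Suppose that, with probability at least $1-\alpha$, the bound $|a_\ell-\mathbf E\,a_\ell|\le r(t,h)$ holds throughout a set of pairs $(t,h)$. Then, with probability at least $1-\alpha$, for every $h$ the estimate has at most $K$ sign changes among the points of that set where $|a_\ell(t,h)|>r(t,h)$.*

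*Proof.* On the given event, $a_\ell$ and $\mathbf E\,a_\ell$ have the same sign at such points. $\square$

## 4. A Pilot Estimator on the Interval

The count in Theorem 2.1 includes points outside the range of the data, where $a_\ell$ approaches the noisy values $d_1$ and $d_{N-\ell}$. A pilot estimator should count on $[0,1]$ only. We arrange this by reflection.

Let the $t_i$ lie in $[0,1]$, and let $\phi_h$ be the $N(0,h^2)$ density. Put

$$G_h(t,x)=\sum_{k\in\mathbb Z}\big[\phi_h(t-x+2k)+\phi_h(t+x+2k)\big]=1+2\sum_{k\ge1}e^{-\pi^2k^2h^2/2}\cos\pi kt\,\cos\pi kx .$$

This reflected heat kernel is used for density estimation in [2], and its periodic analogue in [10]. It is an entire function of $z=-\cos\pi t$. Define $\tilde P_{t,h}\in\mathcal P_\ell$ by the linear equations

$$\sum_iw_i\big(y_i-\tilde P_{t,h}(t_i)\big)\,\partial_z^{\,j}G_h(t,t_i)=0,\qquad j=0,\dots,\ell . \tag{4.1}$$

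By Lemma A.3, this system is nonsingular for every $t\in[0,1]$. For $0<t<1$, we may replace $\partial_z$ by $\partial_t$.

If $G_h(t,x)$ is replaced by $\phi_h(t-x)$, then (4.1) becomes the normal equations of Gaussian LPR. The added terms are exponentially small when $t$ is many bandwidths from the ends. We set $\tilde a_\ell(t,h)=\tilde P_{t,h}^{(\ell)}$ and $\hat K(h)=S(\tilde a_\ell(\cdot,h))$, counted on $[0,1]$.

**Theorem 4.1.** *For every design and all data, $\hat K(h)$ is nonincreasing in $h$ and is at most $S(d)$. As $h\to\infty$, $\tilde a_\ell(\cdot,h)$ converges uniformly to a constant.*

*Proof.* We use the notation $\mathbf a(A)$ of Appendix A. The bound by $S(d)$ is Corollary A.2.

Let $h'^2=h^2+\delta^2$, and put $k=\hat K(h')$. Choose $k+1$ interior points at which $\tilde a_\ell(\cdot,h')$ alternates in sign. Replace each by a tight cluster of $\ell+1$ points, and call the resulting points $\sigma_1<\sigma_2<\cdots$. As in Corollary A.2, the matrix $A^*=(w_iG_{h'}(\sigma_r,t_i))$ then has $S(\mathbf a(A^*))\ge k$.

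Let $s_j=j/m$ for $1\le j\le m$, and put

$$A=\big(w_iG_h(s_j,t_i)\big),\qquad A'=\big(G_\delta(\sigma_r,s_j)/m\big).$$

Both matrices are strictly totally positive by Lemma A.3. By the semigroup property, $A'A\to A^*$ as $m\to\infty$.

Divided differences of $G_h$ in $z$ converge uniformly to derivatives, and (4.1) is uniformly nonsingular on $[0,1]$. Hence $\mathbf a(A)=b+o(1)$ in the maximum norm, where $b_j=\tilde a_\ell(s_j,h)$. Lemma A.1 gives $\mathbf a(A'A)=B'\mathbf a(A)$, with $B'$ totally positive and stochastic. Therefore $B'b\to\mathbf a(A^*)$, and for large $m$,

$$k\le S(B'b)\le S(b)\le\hat K(h).$$

Finally, $\cos\pi kt$ is a polynomial of degree $k$ in $z$. So as $h\to\infty$, $e^{\pi^2j^2h^2/2}\partial_z^{\,j}G_h(t,x)$ tends uniformly to a nonzero multiple of $\cos\pi jx$. The limit of (4.1) does not involve $t$. It is nonsingular by the Cauchy–Binet formula, since the cosines and the monomials are both Chebyshev systems on $[0,1]$. $\square$

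With Gaussian errors, the limiting constant is almost surely nonzero. Each $K$ then has a finite critical bandwidth $h_{cr,K}$, with $\hat K(h)>K$ below it and $\hat K(h)\le K$ above it. It can be found by bisection.

**Assumption C.** *The function $f$ is in $C^{\ell+1}[0,1]$, and $f^{(\ell)}$ has exactly $K$ zeros, all simple and interior. The errors are independent $N(0,\sigma^2)$ variables, and $w_i\equiv1$. The empirical distribution $F_N$ of the $t_i$ has discrepancy $D_N^*=\sup|F_N-F|$ from a distribution $F$ with a continuous, positive density on $[0,1]$.*

**Lemma 4.2.** *Let Assumption C hold, and suppose that*

$$h_N\to0,\qquad D_N^*/h_N\to0,\qquad Nh_N^{2\ell+3}/\ln N\to\infty . \tag{4.2}$$

*Then $\sup_{[0,1]}|\tilde a_j(\cdot,h_N)-f^{(j)}|\to0$ in probability for $j=\ell$ and $j=\ell+1$.*

The proof is in Appendix C.

**Theorem 4.3 (Consistency over a range of bandwidths).** *Let Assumption C hold, let $h_N$ satisfy (4.2), and let $h_N\le h_N'\to0$. With probability tending to one,*

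$$\hat K(h)\le K\ \text{ for all }h\ge h_N,\qquad \hat K(h)=K\ \text{ for all }h\in[h_N,h_N'].$$

*The sign changes of $\tilde a_\ell(\cdot,h_N)$ converge in probability to the change points of $f$.*

*Proof.* We first show that an interior critical point of $\tilde a_\ell$ is a zero of $\tilde a_{\ell+1}$. Put $\dot P=\partial_t\tilde P_{t,h}$. Differentiating (4.1), written with $\partial_t$, gives

$$\sum_iw_i\dot P(t_i)\,\partial_t^{\,j}G_h(t,t_i)=\sum_iw_i\big(y_i-\tilde P_{t,h}(t_i)\big)\,\partial_t^{\,j+1}G_h(t,t_i),\qquad j\le\ell .$$

The right side vanishes for $j<\ell$. At a critical point, $\deg\dot P\le\ell-1$, so $\dot P=0$ by Lemma A.3. The right side then vanishes for $j=\ell$ as well. Thus $\tilde P_{t,h}$ is also the fit of degree $\ell+1$, and $\tilde a_{\ell+1}(t,h)=0$.

Surround the zeros of $f^{(\ell)}$ by arbitrarily small, disjoint closed intervals on which $f^{(\ell+1)}\neq0$. By Lemma 4.2, with probability tending to one, $\tilde a_\ell(\cdot,h_N)$ has the sign of $f^{(\ell)}$ outside these intervals, and $\tilde a_{\ell+1}(\cdot,h_N)$ has no zero inside them. Each interval then contains exactly one sign change, so $\hat K(h_N)=K$.

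The sequence $h_N'$ also satisfies (4.2), so $\hat K(h_N')=K$ with probability tending to one. Theorem 4.1 covers all other bandwidths. $\square$

Any data-based bandwidth that falls in $[h_N,h_N']$ is therefore consistent for $K$. The scale $N^{-1/(2\ell+3)}$ is the one found in [15, 20]. The pilot in [20] omits the boundary and requires $D_N^*/h_N^{\ell+2}\to0$, which rules out bandwidths near this scale for randomly placed locations. Condition (4.2) admits them.

## 5. Potential Extensions

- Assumption A excludes quantile and Huber losses. We expect a form of Theorem 2.1 to hold for them, but we have not treated nonunique fits.
- Theorem 4.1 is proved only for least squares. A local likelihood version would need an existence theory for the nonlinear analogue of (4.1), which is not a minimization problem.
- More kernels may qualify in Theorem 3.2 if the inequality is required only for data with at most $K$ change points. We have not classified them.
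- The pilot of Section 4 supplies constraint intervals for a second-stage spline, as in [20]. Our results do not address false change points of that spline.

## 6. Summary

The leading coefficient of a Gaussian local polynomial fit obeys exact geometric laws on every design. Theorem 2.1 shows that further smoothing only reparametrizes it monotonically, for least squares and local likelihood alike. Theorem 3.2 shows that, for least squares, it never has more change points than the data, and that only the gamma kernels of integer shape share this property. Theorems 4.1 and 4.3 give a pilot estimator on the interval with a well-defined critical bandwidth and a consistent count.

## Appendix A. Total Positivity and Divided Differences

A matrix or kernel is totally positive (TP) if all of its minors are nonnegative, and strictly totally positive (STP) if they are all positive. We use four standard facts.

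- **(T1)** If $G$ is TP and $\lambda$ is a positive measure, then $S\big(\int G(\cdot,x)g(x)\,d\lambda(x)\big)\le S(g)$ [11, Ch. 5].
- **(T2)** A matrix is STP if all minors with consecutive rows and columns are positive (Fekete). Every TP matrix is a limit of STP matrices (Whitney). See [19, Ch. 2].
- **(T3)** $S(d)\le S(f^{(\ell)})$ when $y_i=f(t_i)$. Indeed, the $d_i$ are integrals of $f^{(\ell)}$ against consecutive B-splines, which form a TP kernel [11, Ch. 10].
- **(T4)** The transition density of reflected Brownian motion on $[0,1]$ or $[0,\infty)$ is TP [12].

Let $A$ be an $m\times N$ matrix with $m\ge\ell+1$. For $1\le j\le m-\ell$, define $P_j\in\mathcal P_\ell$ by

$$\sum_iA_{ki}\big(y_i-P_j(t_i)\big)=0,\qquad k=j,\dots,j+\ell . \tag{A.1}$$

Write $\mathbf a(A)$ for the vector with entries $P_j^{(\ell)}$. If $A$ is STP, each system is nonsingular, by the Cauchy–Binet formula and the positivity of Vandermonde determinants. The differencing step in the next proof is a known device in shape-preserving curve design; compare [4].

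**Lemma A.1.** *Let $A$ and $A'$ be STP matrices with at least $\ell+1$ rows, such that $A'A$ is defined. There are STP matrices $B$ and $B'$, with row sums one and independent of $y$, such that*

$$\mathbf a(A)=Bd,\qquad \mathbf a(A'A)=B'\,\mathbf a(A).$$

*Proof.* A *difference table* for a variable vector $Y$ is an array

$$z^{(0)}_j=c_{j0}Y_j,\qquad z_j^{(p)}=c_{jp}\big(z_{j+1}^{(p-1)}-z_j^{(p-1)}\big),\quad1\le p\le\ell,$$

with positive constants $c_{jp}$. Given such a table and an STP matrix $A$, we construct a table $\tilde z$ for $AY$ with $\tilde z^{(p)}=B_pz^{(p)}$, where each $B_p$ is STP with row sums one. For $B_0$, rescale the rows and columns of $A$.

Given $B_p$, put $C_{jk}=\sum_{i\ge k}(B_p)_{ji}$. This is the product of $B_p$ with a triangular matrix of ones, which is TP with unit principal minors. So $C$ is STP, and its first column consists of ones. Summation by parts gives

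$$\tilde z^{(p)}_{j+1}-\tilde z^{(p)}_j=\sum_kD_{jk}\big(z^{(p)}_{k+1}-z^{(p)}_k\big),\qquad D_{jk}=C_{j+1,k+1}-C_{j,k+1}.$$

Consider the minor of $D$ with rows $j,\dots,j+r-1$ and columns $k,\dots,k+r-1$. By row subtraction, it equals the minor of $C$ with rows $j,\dots,j+r$ and columns $1,k+1,\dots,k+r$. Hence $D$ is STP by (T2). Rescaling its columns and rows gives $B_{p+1}$.

Start from the table of scaled divided differences of $y$, and put $B=B_\ell$. Then $(Bd)_j$ is a fixed linear combination of $(Ay)_j,\dots,(Ay)_{j+\ell}$. Apply this to the data $y_i-P_j(t_i)$, whose scaled divided differences are $d_i-P_j^{(\ell)}$. By (A.1), we get $(Bd)_j=P_j^{(\ell)}$.

Now repeat the construction with $A'$, starting from the table just obtained for $Ay$. The last level of the new table is $B'Bd$, and the same argument identifies it with $\mathbf a(A'A)$. $\square$

**Corollary A.2.** *Let $G$ be a TP kernel, with each $G(\cdot,t_i)$ smooth near the points $s_0<\dots<s_k$. Suppose that, for each $r$, the system*

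$$\sum_iw_i\big(y_i-P(t_i)\big)\,\partial_t^{\,j}G(s_r,t_i)=0,\qquad j=0,\dots,\ell, \tag{A.2}$$

*is nonsingular, with solution $P_r\in\mathcal P_\ell$. Then $S(P_0^{(\ell)},\dots,P_k^{(\ell)})\le S(d)$.*

*Proof.* Let $A$ have the rows $(w_iG(s_r+j\delta,t_i))_i$, for $0\le r\le k$ and $0\le j\le\ell$. Take divided differences of the rows within each cluster. As $\delta\to0$, the system (A.1) for that cluster then converges to (A.2).

For small $\delta$, these $k+1$ systems are therefore nonsingular, and every nonzero $P_r^{(\ell)}$ keeps its sign. The same is true after $A$ is replaced by a nearby STP matrix, as (T2) allows. Apply Lemma A.1 and (T1). $\square$

The next lemma is a form of Sturm's classical theorem on the zeros of solutions of the heat equation.

**Lemma A.3.** *Let $G_h$ be the reflected heat kernel on $I=[0,1]$ or $I=[0,\infty)$. Let $\lambda$ be a positive measure on $I$, of at most polynomial growth, with at least $j+1$ support points. If $0\ne Q\in\mathcal P_j$, then*

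$$U(t)=\int G_h(t,x)Q(x)\,d\lambda(x)$$

*has at most $j$ zeros in $I$. Interior zeros are counted with their multiplicity, and endpoint zeros with half their multiplicity. In particular, $G_h$ is STP.*

*Proof.* The function $U$ is the Gaussian convolution of a nonzero tempered measure, so it is analytic and not identically zero. It is even about each endpoint. As a function of $t$ and $s=h^2$, it satisfies $U_s=U_{tt}/2$. At a zero $t_*$ of order $p$, Taylor's formula therefore gives

$$\varepsilon^{-p}\,U(t_*+\varepsilon\xi,\;s-\varepsilon^2)\longrightarrow c\,\mathrm{He}_p(\xi),\qquad c\ne0 .$$

The Hermite polynomial $\mathrm{He}_p$ has $p$ simple real zeros, placed symmetrically about the origin. At a slightly smaller bandwidth, the zero thus yields $p$ sign changes if it is interior, and $p/2$ sign changes inside $I$ if it is an endpoint. By (T1) and (T4), the total is at most $S(Q)\le j$.

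Taking $\lambda$ supported on $j+1$ points shows that no minor of $G_h$ vanishes. $\square$

## Appendix B. Proof of Theorem 3.2

We may take $h=1$. Statement 1 implies statement 2 by linearity and (T3).

**Statement 3 implies statement 1.** After an affine change of variable, $\kappa=\kappa_0$. Put $G(s)=e^{-s^2/2}$ in the Gaussian case and $G(s)=s_+^{n+\ell}e^{-s}$ in the gamma case. By Theorem 3.1, $G(t-x)$ is TP.

For $s\ne0$ and $j\le\ell$, we have $G^{(j)}=q_j\kappa$ with $q_j\in\mathcal P_\ell$. In the Gaussian case, $q_j$ has degree exactly $j$. In the gamma case, its lowest term has degree $\ell-j$. Either way the $q_j$ form a basis of $\mathcal P_\ell$, so (A.2) is equivalent to the normal equations of (2.1).

Corollary A.2 now bounds the sign changes of $a_\ell$ at points other than the $t_i$. This suffices, because $a_\ell$ is continuous from at least one side at each $t_i$.

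**Statement 2 implies statement 3.** Put $k(x)=\kappa(-x)$ and $M(z)=\int k(x)e^{zx}dx$. We test the estimator on designs with density proportional to $e^{\theta x}$, where it reduces to a convolution.

*Step 1: the equivalent kernels.* Let $\theta$ be real, with $\int(1+x^{2\ell})k(x)e^{\theta x}dx<\infty$. Let $\pi_{j,\theta}$, $j\le\ell$, be the monic orthogonal polynomials for the weight $k(x)e^{\theta x}$. Define

$$H_\theta(x)=\int_x^\infty\frac{(u-x)^{\ell-1}}{(\ell-1)!}\,\pi_{\ell,\theta}(u)\,k(u)e^{\theta u}\,du .$$

By orthogonality, $\int_x^\infty$ may be replaced by $-\int_{-\infty}^x$. Using the first form for $x>0$ and the second for $x<0$ shows that $H_\theta$ is integrable. It is also continuous. If $\varphi=f^{(\ell)}$ is bounded and continuous, Taylor's formula and Fubini's theorem give

$$\int f(t+u)\,\pi_{\ell,\theta}(u)\,k(u)e^{\theta u}\,du=\int\varphi(t+x)H_\theta(x)\,dx . \tag{B.1}$$

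In particular, $\int H_\theta=\|\pi_{\ell,\theta}\|^2/\ell!>0$.

Place the $t_i$ at the quantiles of the density proportional to $e^{\theta x}$ on $[-R,R]$. Let $N\to\infty$ and then $R\to\infty$. Since $f(x)=O(1+|x|^\ell)$, the normalized normal equations converge for each $t$, and

$$\mathbf E\,a_\ell(t,1)\longrightarrow\int\varphi(t+x)H_\theta(x)\,dx\Big/\int H_\theta .$$

A bound on the number of sign changes passes to pointwise limits. So statement 2 shows that $H_\theta$ satisfies the conditions of Theorem 3.1.

*Step 2: exponential moments.* Step 1 applies to $\theta=0$, so $\int e^{\eta|x|}H_0(x)dx<\infty$ for some $\eta>0$. Choose $x_0>0$ such that $\pi_{\ell,0}\ge1$ on $[x_0,\infty)$. By Tonelli's theorem,

$$\int_{x_0}^\infty e^{\eta x}H_0(x)\,dx\ \ge\ \frac{e^{-\eta}}{\ell!}\int_{x_0+1}^\infty e^{\eta u}k(u)\,du .$$

The left tail is treated in the same way. Hence $M$ is analytic for $|\mathrm{Re}\,z|<\eta$, and Step 1 applies whenever $|\theta|<\eta$.

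Take $f(u)=e^{i\omega u}$ and $t=0$ in (B.1), and continue analytically from $z=\theta+i\omega$. This gives

$$V_\theta(z)\equiv\pi_{\ell,\theta}\Big(\frac d{dz}\Big)M(z)=\frac{(z-\theta)^\ell}{E_\theta(z)}, \tag{B.2}$$

where $E_\theta$ is entire of order at most two and $E_\theta(\theta)\ne0$.

*Step 3: a common factor.* Differentiating the orthogonality relations gives

$$\partial_\theta\pi_{j,\theta}=-\frac{\|\pi_{j,\theta}\|^2}{\|\pi_{j-1,\theta}\|^2}\,\pi_{j-1,\theta}.$$

A linear functional that annihilates every $\pi_{\ell,\theta}$ thus annihilates every $\pi_{j,\theta}$ with $j\le\ell$. So the $\pi_{\ell,\theta}$ span $\mathcal P_\ell$, and the $V_\theta$ span the complex vector space $\mathcal V=\mathrm{span}\{M,M',\dots,M^{(\ell)}\}$. By (B.2), $M$ extends meromorphically to the plane.

A pole of $M$ of order $p$ is a pole of each $V_\theta$ of order exactly $p+\ell$, and $V_\theta$ has no other poles. All the $E_\theta$ therefore have the same zeros, with the same multiplicities. By Hadamard's factorization theorem,

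$$E_0(z)V_\theta(z)=c_\theta\,(z-\theta)^\ell e^{q_\theta(z)},$$

where $c_\theta\neq0$ and $q_\theta$ is a polynomial with $q_\theta(0)=0$.

Functions of this form with distinct $q_\theta$ are linearly independent, and $\dim\mathcal V\le\ell+1$. So $q_\theta$ takes finitely many values, and one value $q$ occurs for $\ell+1$ distinct $\theta$. The corresponding powers $(z-\theta)^\ell$ form a basis of $\mathcal P_\ell$. Hence $\mathcal V=(e^q/E_0)\,\mathcal P_\ell$, and

$$\frac{M^{(j)}}M=\frac{Q_j}{Q_0},\qquad\deg Q_j\le\ell,\qquad j=0,\dots,\ell . \tag{B.3}$$

*Step 4: identification.* Suppose that $M$ has a pole $b$, of order $p$. Then $M^{(\ell)}/M$ has a pole of order $\ell$ at $b$, so $Q_0$ is a constant multiple of $(z-b)^\ell$. The logarithmic derivative $Q_1/Q_0$ then has no other pole and is bounded at infinity. Thus

$$M'/M=\beta-\frac{p}{z-b},\qquad M(z)=Ce^{\beta z}(1-z/b)^{-p}.$$

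Since $M$ is real on the real axis, $b$ and $\beta$ are real. This is the transform of a shifted, and possibly reflected, gamma kernel with $n=p-1$.

Suppose instead that $M$ is entire. Since $M'/M$ is rational, $M=\Pi e^{\psi}$ with real polynomials $\Pi$ and $\psi$. If $\deg\psi\le1$, then $M(i\omega)$ does not tend to zero, contrary to the Riemann–Lebesgue lemma.

So $\deg\psi\ge2$, and $M^{(\ell)}/M\sim(\psi')^\ell$ at infinity. By (B.3), this forces $\deg\psi=2$ and $Q_0$ constant. Then $M'/M$ has no poles, so $\Pi$ is constant and $k$ is Gaussian.

In both cases, $M$ determines $\kappa$ almost everywhere, and Assumption B determines it everywhere except at a jump. $\square$

## Appendix C. Proof of Lemma 4.2

Write $h=h_N$ and $\phi=\phi_1$, and fix $j\in\{\ell,\ell+1\}$. By symmetry, we take $t\le1/2$. Put $u=t/h$, $v=(x-t)/h$ and $v_i=(t_i-t)/h$. For $0\le m\le j$, define

$$\psi_m(t,x)=h\,\partial_u^{\,m}G_h(hu,x)\quad(u\ge1),\qquad \psi_m(t,x)=h\,\partial_{u^2}^{\,m}G_h(hu,x)\quad(u<1).$$

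In either range, the $\psi_m$ span the same functions of $x$ as the $\partial_z^mG_h$. We have

$$|\psi_m|+h|\partial_t\psi_m|+h|\partial_x\psi_m|\le Ce^{-v^2/4}. \tag{C.1}$$

For $u\ge1$, this holds because every reflected image of $x$ is at least as far from $t$ as $x$ is. For $u<1$, we also use the identity $\partial_{u^2}g(u)=\frac12\int_0^1g''(su)\,ds$ for even $g$.

In the basis $1,v,\dots,v^j$, the system (4.1) has the matrix

$$\Gamma_{mk}(t)=\frac1{Nh}\sum_i\psi_m(t,t_i)\,v_i^k .$$

Koksma's inequality states that $|\int g\,d(F_N-F)|\le D_N^*\,\mathrm{TV}(g)$. With (C.1), it shows that replacing $F_N$ by $F$ changes $\Gamma$ by $O(D_N^*/h)$. It also shows that, for each $p$,

$$\frac1{Nh}\sum_i(1+|v_i|)^pe^{-v_i^2/4}\le C_p . \tag{C.2}$$

Thus $\Gamma$ and $h\,\partial_t\Gamma$ are bounded.

We claim that $\Gamma^{-1}$ is bounded uniformly in $t$ for large $N$. If not, there is a sequence along which $\det\Gamma\to0$, $t\to t_*$ and $u\to u_*\in[0,\infty]$, with $u$ staying in one of the two ranges.

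- If $u_*=\infty$, then $\Gamma_{mk}\to F'(t_*)\int\mathrm{He}_m(v)\phi(v)v^k\,dv$. This matrix is triangular with nonzero diagonal.
- If $u_*<\infty$, a singular limit gives a nonzero $Q\in\mathcal P_j$ for which $\int_0^\infty[\phi(u-\xi)+\phi(u+\xi)]Q(\xi)\,d\xi$ vanishes to order at least $j+1$ in $u^2$ at $u=u_*$. Lemma A.3, on the half-line, excludes this.

This proves the claim. Consequently $\tilde a_j(t,h)=\sum_ic_i(t)y_i$, with

$$|c_i(t)|+h|c_i'(t)|\le CN^{-1}h^{-j-1}e^{-v_i^2/4}.$$

The estimator is exact on $\mathcal P_j$. By Taylor's formula and (C.2), its bias is uniformly $O(\Omega(h))=o(1)$, where $\Omega$ is the modulus of continuity of $f^{(j)}$.

The noise term is Gaussian, with variance $O(1/(Nh^{2j+1}))$. Its maximum over a grid of spacing $N^{-2}$ is $O_P\big(\sqrt{\ln N/(Nh^{2j+1})}\big)$. Between grid points, it changes by at most $CN^{-2}h^{-j-1}\max_i|\epsilon_i|$. Both quantities tend to zero in probability by (4.2). $\square$
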